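\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\KC}{\mathcal{K}}
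\newcommand{\NC}{\mathcal{N}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tm}{\times}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}

\begin{document}

\title{On the hyperbolicity of chain control sets\\ whose lift is a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
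\maketitle

\begin{abstract}
Kawan showed that, under mild hypotheses, the lift of a uniformly hyperbolic chain control set without center bundle is a graph over the space of control functions. We prove the converse up to a nowhere dense set, which cannot be removed in general. Consider a $\CC^\infty$ control-affine system whose control range is a convex body, and a compact chain control set on which the Lie algebra rank condition holds. If its lift is a graph, then the lift has an open, dense and invariant subset $\RC$ such that all compact invariant subsets of $\RC$ are uniformly hyperbolic and no ergodic measure charging $\RC$ has a zero Lyapunov exponent. The unstable dimension is the same for all of them. No genericity or robustness is assumed. We apply the method to analytic systems that satisfy the rank condition on a compact, convex, forward invariant set. If no periodic input has two periodic responses in this set, then all trajectories in it approach each other exponentially, for an open and dense set of inputs of each period and almost surely for every ergodic input process of full support.
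\end{abstract}

{\small {\bf Keywords:} Control-affine system; chain control set; hyperbolicity; Lyapunov exponents; Lie semigroup; entrainment}

{\small {\emph{AMS Subject Classification (2020)}}: 93C10; 93B05; 37D20; 37D25; 22E46}

\section{Introduction}

Hyperbolicity is a condition on the linearization of a dynamical system, while most of its consequences are topological. It is much harder to go from topology back to the linearization. The classical results in this direction, by Franks \cite{Fra} and Ma\~n\'e \cite{Man}, assume that a property of the system survives all $\CC^1$-small perturbations. A control system comes with its own perturbations, namely the controls, so one may hope to do without such an assumption. These perturbations are far from arbitrary, however. If the vector fields of the system preserve a volume, a complex structure or a foliation, then so does every transition map.

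We study control-affine systems
\begin{equation*}
  \Sigma:\ \dot{x}(t) = f_0(x(t)) + \sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC = L^\infty(\R,U),
\end{equation*}
on a $d$-dimensional manifold $M$. The vector fields are of class $\CC^\infty$, and $U\subset\R^m$ is compact and convex with nonempty interior. The solutions $\varphi(t,x,u)$ and the shift $\theta$ on the weak$^*$-compact space $\UC$ combine to the control flow $\Phi_t(u,x) = (\theta_tu,\varphi(t,x,u))$ of Colonius and Kliemann \cite{CKl}. A compact chain control set $Q$ gives rise to the compact $\Phi$-invariant set
\begin{equation*}
  \QC = \{(u,x)\in\UC\tm M\ :\ \varphi(\R,x,u)\subset Q\},
\end{equation*}
called its lift. Uniform hyperbolicity of $\QC$ is the basic hypothesis in results on controllability and robustness \cite{CDu} and on invariance entropy \cite{DK1}; see \cite{DK2} for examples and \cite{Ka2} for a survey. Kawan \cite{Ka1} found that it has a strong topological consequence. If $\QC$ is isolated and uniformly hyperbolic without center bundle, and if the Lie algebra rank condition and a local controllability condition hold, then $\QC$ is a graph over $\UC$. Thus each control has exactly one complete trajectory in $Q$.

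Here we ask whether the graph property can have any cause other than hyperbolicity. The literal converse of Kawan's theorem is false, since for $\dot x=-x^3+u$, $|u|\le1$, the lift of $Q=[-1,1]$ is a graph and contains a nonhyperbolic equilibrium. Our main result, Theorem \ref{thm_main}, says that such degeneracies are always confined to an exceptional set.

\medskip
\noindent\emph{Suppose that the rank condition holds on $Q$ and that $\QC$ is a graph. Then there are an integer $k$ and an open, dense and invariant set $\RC\subset\QC$ with the following properties. Every compact invariant subset of $\RC$ is uniformly hyperbolic without center bundle, with unstable dimension $k$. Every ergodic measure $\mu$ with $\mu(\RC)>0$ has $k$ positive and $d-k$ negative Lyapunov exponents.}
\medskip

The set $\RC$ is explicit. It consists of the trajectories that have a piece inside the region of complete controllability whose lift to a bundle of frames is not a Pontryagin extremal. Except for the density of $\RC$, the theorem needs only that each $T$-periodic control has exactly one $T$-periodic trajectory in $Q$.

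This weaker hypothesis links the theorem to entrainment. Contracting systems have a unique and globally attracting periodic response to each periodic input \cite{LSl,RBS}, whereas exponential stability of the unforced system does not guarantee this \cite{DSo}. Theorem \ref{thm_entr} goes in the opposite direction, for analytic systems satisfying the rank condition on a compact, convex, forward invariant set. On an open and dense set of inputs, uniqueness of the periodic responses alone is \emph{equivalent} to global exponential contraction, uniformly over compact shift-invariant sets of such inputs. No attractivity is assumed.

The monodromy matrices of nonextremal periodic trajectories form an open semigroup $S$ in a connected linear group $G$, about which nothing is known in advance. The main task is to exclude eigenvalues of modulus one from $S$. If $G=\GL^+(d,\R)$, this is a simple bifurcation argument. For general $G$, eigenvalues may be tied to the unit circle, may be forced to cross it in pairs from opposite sides, and may sit in Jordan blocks that no control can remove. We handle all groups at once. Uniqueness makes the map from periodic trajectories to their controls injective, and we play this injectivity against an identity that comes from the symmetry of second derivatives.

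Several ideas are borrowed. Deformation of controls by convexity is the main device of \cite{Ka1}. Colonius, Santana and Setti \cite{CSS} deform periodic controls to show that an affine system on $\R^d$ with hyperbolic monodromies has only one control set with nonempty interior; there, too, hyperbolicity is the hypothesis. Lemma \ref{lem_word} is an elementary variant of the results of Sontag \cite{Son} and Coron \cite{Cor} on universally regular controls. The use of semigroups with interior points follows San Martin and Tonelli \cite{STo}. The identity just mentioned is the invariance of the structure tensor of a $G$-structure \cite[Ch.~VII]{Ste}. The passage from periodic data to uniform estimates is modeled on \cite{Man} and on Kassel and Potrie \cite{KPo}, and it uses a theorem of Bochi and Gourmelon \cite{BGo}.

Section \ref{sec_alg} contains the results on matrix semigroups, which do not refer to control systems. In Section \ref{sec_mr} we construct $G$ and $S$ and prove the main theorem. Section \ref{sec_entr} treats entrainment.

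\section{Hyperbolicity in matrix semigroups}\label{sec_alg}

Let $V=\R^d$ and let $G\subset\GL(V)$ be a connected Lie subgroup with Lie algebra $\fg$. The group need not be closed and always carries its Lie group topology. A matrix is \emph{hyperbolic} if it has no eigenvalue of modulus one. Its \emph{index} is the number of eigenvalues outside the unit circle.

Fix a $G$-invariant filtration $0=V^0\subset V^1\subset\dots\subset V^q=V$ with irreducible quotients, and put $\bar V=\bigoplus_j V^j/V^{j-1}$. A bar denotes the induced action on $\bar V$. The maps $g$ and $\bar g$ have the same eigenvalues, and $G\to\bar G$ is an open map. Since $\bar V$ is completely reducible, we have $\bar\fg=\fz\oplus\fs$, where $\fs$ is semisimple and the center $\fz$ consists of semisimple endomorphisms. Accordingly, $\bar G=\exp(\fz)G_\fs$ with $G_\fs$ connected and semisimple. We use the standard structure theory of such groups, as in \cite{Kna}.

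For $\ell\in\Hom(V,\fg)$ define $\partial\ell\in\Hom(\Lambda^2V,V)$ by
\begin{equation*}
  \partial\ell(v,w)=\ell(v)w-\ell(w)v.
\end{equation*}
The natural actions of $G$ and $\fg$ on tensors are written with a dot. For instance, $(g^{-1}\cdot\beta)(v,w)=g^{-1}\beta(gv,gw)$ and $(g^{-1}\cdot\ell)(v)=g^{-1}\ell(gv)g$. The map $\partial$ is equivariant.

\begin{proposition}\label{prop_alg}
Let $S\subset G$ be an open subsemigroup with the following properties.
\begin{enumerate}
\item[(S1)] If $g\in S$ and $gw=w\ne0$, then $\fg w+\im(g-1)\neq V$.
\item[(S2)] Every point of $S$ has a neighborhood on which $g\mapsto\det(g-1)$ does not take both signs.
\item[(S3)] Every nonempty submanifold $Z\subset S$ contains a point $g$ for which there are $\ell\in\Hom(V,\fg)$ and $\beta\in\Hom(\Lambda^2V,V)$ such that
\begin{equation}\label{eq_tors}
  \partial\ell=\beta-g^{-1}\cdot\beta,\qquad \fg\cdot\beta\subset\partial\Hom(V,\fg),
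\end{equation}
and $g\ell(w)\notin T_gZ$ for all nonzero $w\in\ker(g-1)$.
\end{enumerate}
Then all elements of $S$ are hyperbolic.
\end{proposition}

\begin{proof}
We assume that $S$ has a nonhyperbolic element and reach a contradiction in five steps.

\emph{Step 1.} We find a semisimple $X_0\in\bar\fg$ with an eigenvalue in $\rmi\R$ and $\exp X_0\in\bar S$.

By the Jordan decomposition in $G_\fs$, a nonhyperbolic element of $\bar S$ is a commuting product $\rme^{Y}\kappa\,\rme^H\rme^N$. Here $Y\in\fz$, $\kappa\in G_\fs$ is elliptic, $H\in\fs$ is diagonalizable over $\R$, and $N\in\fs$ is nilpotent. The common centralizer of $\kappa$ and $H$ is reductive in $\fs$ and contains $N$. If $N\ne0$, the Jacobson--Morozov theorem places $N$ in a copy of $\mathfrak{sl}(2,\R)$ inside this centralizer, where $N$ is a limit of elliptic elements. So $\kappa\,\rme^N$ is a limit of elliptic elements of $G_\fs$ that commute with $H$. Each of these generates a group with compact abelian closure, in which the elements of finite order are dense. As $\bar S$ is open, it contains $\rme^Y\kappa'\rme^H$ for some $\kappa'$ of finite order $n$ commuting with $H$. Put $X_0=n(Y+H)$.

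\emph{Step 2.} Let $\ft$ be a Cartan subalgebra of $\bar\fg$ containing $X_0$. Its weights on $\bar V\otimes\C$ are $\R$-linear maps $\chi:\ft\to\C$. Call a set of weights \emph{sum-free} if it contains no solution of $\chi_1+\chi_2=\chi_3$. We find $X\in\ft$ with $\exp X\in\bar S$ such that the set
\begin{equation*}
  \Delta_1=\{\chi\ :\ \chi(X)\in2\pi\rmi\Z\}
\end{equation*}
is nonempty, all of its members have the same kernel, of codimension $r\le2$, and $\Delta_1$ is sum-free if $r=2$.

Let $\Delta\neq\emptyset$ be the set of weights with $\re\chi(X_0)=0$. Let $\Omega$ be the open set of all $X\in\ft$ such that $\exp X\in\bar S$ and $\re\chi(X)\ne0$ for every weight $\chi\notin\Delta$. The set $\{X\in\ft:\exp X\in\bar S\}$ is closed under addition and contains a ball around $X_0$. Hence
\begin{equation}\label{eq_ray}
  \mbox{for each } Y\in\ft,\quad tX_0+Y\in\Omega\quad\mbox{for all large } t\in\R.
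\end{equation}
Choose $\chi\in\Delta$ such that $r=\dim_\R\chi(\ft)$ is minimal. If $r\le1$, choose a multiple $X_1\in\Omega$ of $X_0$ with $\chi(X_1)\in2\pi\rmi\Z$.

If $r=2$, let $\Gamma$ be the set of all $\chi'\in\Delta$ with $\ker\chi'=\ker\chi$ and $\ker\re\chi'=\ker\re\chi$. On $\ker\re\chi$ we have $\chi'=\rho(\chi')\chi$ with a real number $\rho(\chi')\neq0$. After replacing $\chi$ by another member of $\Gamma$, we have $|\rho|\le1$ on $\Gamma$. For a large prime $p$, \eqref{eq_ray} gives $X_1\in\Omega$ with $\chi(X_1)=\pm2\pi\rmi p$: take $Y=0$ if $\chi(X_0)\ne0$, and take $Y$ with $\chi(Y)=2\pi\rmi p$ otherwise. We choose $p$ larger than the denominators of all rational values of $\rho$. Then $\chi'\in\Gamma$ and $\chi'(X_1)\in2\pi\rmi\Z$ imply $\rho(\chi')=\pm1$.

In both cases choose $X\in\Omega\cap(X_1+\ker\chi)$ such that no weight which is nonconstant on $X_1+\ker\chi$ has a value in $2\pi\rmi\Z$ at $X$. This excludes only countably many proper affine subspaces. Then $\chi\in\Delta_1\subset\Delta$. Every $\chi'\in\Delta_1$ vanishes on $\ker\chi$, so $\ker\chi'=\ker\chi$ by minimality of $r$. If $r=2$, then $\re\chi'$ vanishes on $\ker\chi+\R X_1=\ker\re\chi$. Hence $\chi'\in\Gamma$ and $\chi'(X_1)=\pm2\pi\rmi p$, which shows that $\Delta_1$ is sum-free.

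\emph{Step 3.} We apply (S3). Choose $g\in S$ with $\bar g=\exp X$, and let $g_s\in\GL(V)$ be its semisimple part. It preserves the filtration, normalizes $\fg$ and induces $\bar g$ on $\bar V$. Write
\begin{align*}
  V&=E\oplus F, & E&=\ker(g_s-1), & F&=\im(g_s-1),\\
  \fg&=\fh\oplus\fm, & \fh&=\ker(\Ad g_s-1), & \fm&=\im(\Ad g_s-1).
\end{align*}
Then $g$ and $\fh$ preserve $E$ and $F$, and $\fm E\subset F$. Since $\Ad g-1$ is invertible on $\fm$, the map
\begin{equation*}
  \psi:\fm\tm\fh\to G,\qquad \psi(Y,Y')=\rme^Yg\,\rme^{Y'}\rme^{-Y},
\end{equation*}
is a diffeomorphism near $(0,0)$, with values in $S$. We use it only near this point.

The graded space of $E$ is $\bar E=\ker(\bar g-1)$, and its weights are the members of $\Delta_1$. The image of $\fh$ in $\bar\fg$ is the centralizer of $\exp X$, which is reductive with Cartan subalgebra $\ft$. Let $\fr$ be the algebra of endomorphisms that it induces on $\bar E$. Then $\fr$ is reductive of rank $r$, and by Step 2
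\begin{equation}\label{eq_cartan}
  \mbox{the nonzero elements of its Cartan subalgebra } \ft|_{\bar E} \mbox{ are invertible.}
\end{equation}
If $r\le1$ and $\dim\fr>1$, then $\fr$ is a real form of $\mathfrak{sl}(2,\C)$. It has no zero weight by \eqref{eq_cartan}, so all weights are odd multiples of the fundamental weight. Thus in every case
\begin{equation}\label{eq_alt}
  \Delta_1 \mbox{ is sum-free}\qquad\mbox{or}\qquad\dim\fr\le1.
\end{equation}

Let $\Pi:V\to E$ be the projection along $F$. For $Y\in\fg$, the map $Y_E=\Pi Y|_E$ is the restriction of the $\fh$-component of $Y$. We write $\fh_E$ for the algebra of these maps and $[Y]=[Y_E]\in\fr$ for the induced map on $\bar E$. Let $\fn$ be the ideal $\{Y\in\fh:[Y]=0\}$ of $\fh$.

Apply (S3) to $Z=\psi(\fm\tm\fn)$. Conjugating $Z$, the resulting point, $\ell$ and $\beta$ by one element of $\exp\fm$, we may assume that the point is $g_1=g\,\rme^{Y'}\in S$ with a small $Y'\in\fn$. It commutes with $g_s$, acts trivially on $\bar E$, and does not have the eigenvalue $1$ on $F$. The space $g_1^{-1}T_{g_1}Z$ lies in $(\Ad g_1^{-1}-1)\fg+\fn$, hence in the kernel $\fm\oplus\fn$ of $[\,\cdot\,]$. By dimension it equals this kernel. Therefore
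\begin{equation}\label{eq_inj}
  [\ell(w)]\neq0\quad\mbox{for all nonzero } w\in\ker(g_1-1).
\end{equation}
Put $\beta_E=\Pi\beta|_{E\tm E}$ and $\ell_E(v)=\ell(v)_E$ for $v\in E$. Since $g_1$ and $\fh$ commute with $\Pi$, \eqref{eq_tors} gives
\begin{equation}\label{eq_torsE}
  \partial\ell_E=\beta_E-g_1^{-1}\cdot\beta_E,\qquad \fh_E\cdot\beta_E\subset\partial\Hom(E,\fh_E).
\end{equation}
Finally, let $W$ be the first nonzero space among the $E\cap V^j$. It is $\fh$-invariant and is identified with a summand of $\bar E$. Hence $g$ and $g_1$ fix it pointwise.

\emph{Step 4.} Suppose that $\Delta_1$ is sum-free. Choose $Y\in\fh$ such that $\bar Y\in\ft$ and $(\chi_3-\chi_1-\chi_2)(\bar Y)\ne0$ for all $\chi_1,\chi_2,\chi_3\in\Delta_1$. Then $Y$ acts invertibly on $\Hom(\Lambda^2E,E)$ and preserves $\partial\Hom(E,\fh_E)$. By \eqref{eq_torsE}, $\beta_E=\partial\ell_0$ for some $\ell_0\in\Hom(E,\fh_E)$, and
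\begin{equation*}
  \ell'=\ell_E-\ell_0+g_1^{-1}\cdot\ell_0\in\Hom(E,\fh_E)
\end{equation*}
satisfies $\partial\ell'=0$. Let $0\neq w\in W$. As $g_1$ fixes $w$ and is trivial on $\bar E$, we have $[\ell'(w)]=[\ell(w)]\neq0$. On the other hand, $\ell'(w)v=\ell'(v)w\in W$ for all $v\in E$. So the annihilator of $\bar E/W$ is a nonzero ideal of $\fr$. Such an ideal contains a nonzero element of the Cartan subalgebra, and \eqref{eq_cartan} yields $E=W$.

Now $g$ is the identity on $E$ and $\im(g-1)=F$. By (S1), $\fh w\ne E$ for all $w\in E$. Let $E_0\subset E$ be the open set on which $\dim\fh w$ is maximal. Then
\begin{equation*}
  I=\{(Y,w)\in\fh\tm E_0\ :\ Yw=0,\ Y\mbox{ small}\}
\end{equation*}
is an open subset of a vector bundle over $E_0$, and $\dim I>\dim\fh$. On a suitable open subset of $I$, the projection to $\fh$ has constant rank and its image is a submanifold $Z_0$. The fibers have dimension greater than $\operatorname{codim}Z_0$, and the fiber over $Y$ consists of fixed vectors of $g\,\rme^Y$. Hence every $g'$ in the submanifold $Z'=\psi(\fm\tm Z_0)$ satisfies $\dim\ker(g'-1)>\operatorname{codim}Z'$. But (S3) provides $g'\in Z'$ and an injective linear map $\ker(g'-1)\to T_{g'}G/T_{g'}Z'$. This is a contradiction.

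\emph{Step 5.} By \eqref{eq_alt}, the case $\dim\fr\le1$ remains. Here \eqref{eq_inj} shows that $\dim\fr=1$ and that $W=\R w$ is a line. By \eqref{eq_cartan}, an element $Y\in\fh_E$ is invertible if $[Y]\ne0$, and otherwise it is nilpotent. For $Y\in\fh$ with $[Y]\neq0$ we get
\begin{equation*}
  \det(g_1\rme^{tY}-1)=t^{\dim E}(c+o(1))\quad\mbox{as } t\to0,\qquad c\neq0.
\end{equation*}
So $\dim E$ is even by (S2), and $E'=E/W$ has odd dimension.

Let $\fb$ be the algebra induced by $\fh_E$ on $E'$. Each of its elements is nilpotent or invertible. Let $L\in\fb$ be induced by $\ell_E(w)$; it is invertible by \eqref{eq_inj}. Let $R$ be the endomorphism of $E'$ induced by $\beta_E(w,\cdot)$. For every $\ell''\in\Hom(E,\fh_E)$ we have $\partial\ell''(w,v)\equiv\ell''(w)v$ modulo $W$. Inserting $w$ as the first argument in \eqref{eq_torsE}, we therefore obtain
\begin{equation*}
  L=R-g_1^{-1}Rg_1,\qquad [\fb,R]\subset\fb+\R R.
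\end{equation*}
Thus $\fk=\fb+\R R$ is a Lie algebra normalized by the unipotent map $g_1|_{E'}$, and hence by its logarithm $N$. Moreover, $L=(1-\rme^{-\ad N})R\in[N,\fk]$. If $\fk$ were solvable, then $\fk+\R N$ would be solvable, and $L$ would be nilpotent by Lie's theorem. So $\fk$ is not solvable and contains a three-dimensional simple subalgebra $\fk_0$.

We have $\dim(\fk_0\cap\fb)\ge2$. The nilpotent elements of $\fk_0$ lie in the null cone of its Killing form, which contains no plane. Hence some element of $\fk_0\cap\fb$ is invertible on $E'$. But in any representation of $\fk_0$, the eigenvalues of each element, counted with multiplicity, are symmetric under change of sign. So $\dim E'$ is even, a contradiction.
\end{proof}

\medskip
The second result turns hyperbolicity into an estimate. Fix an inner product on $\bar V$ and let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values, with $\sigma_0=\infty$ and $\sigma_{d+1}=0$.

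\begin{proposition}\label{prop_gap}
For every neighborhood $B$ of the identity in $G$ there are $c,C>0$ with the following property. Let $g_1,\dots,g_n\in G$ be such that $b_ng_n\cdots b_1g_1$ is hyperbolic for all $b_1,\dots,b_n\in B$. If $k$ is the index of $g=g_n\cdots g_1$, then
\begin{equation*}
  \sigma_k(\bar g)\ge C^{-1}\rme^{cn}\qquad\mbox{and}\qquad\sigma_{k+1}(\bar g)\le C\rme^{-cn}.
\end{equation*}
\end{proposition}

\begin{proof}
\emph{Step 1.} We show that $|\log|\zeta||\ge cn$ for each eigenvalue $\zeta$ of $g$, where $c>0$ depends only on $B$. It suffices to treat one irreducible summand of $\bar V$, so in this step we assume that $V$ is irreducible. Then all eigenvalues of an element $Y\in\fz$ have the same real part. If this real part is $1$ for some $Y$, take $b_i=\rme^{tY}$. This multiplies the moduli of all eigenvalues by $\rme^{nt}$, and the claim follows. Otherwise the central factors do not affect the moduli, and we may assume that $G=G_\fs$.

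Fix an Iwasawa decomposition of $G$ with compact factor $K$ and split abelian algebra $\fa$. Write $g=yly^{-1}$, where the hyperbolic Jordan factor of $l$ is $\rme^H$ with $H$ in the closed positive chamber. Let $\Theta$ be the set of simple roots vanishing at $H$, and let $\fa_\Theta\subset\fa$ be their common kernel. Let $P_\Theta=L_\Theta N_\Theta$ be the associated parabolic subgroup. Then $G=KP_\Theta$, and $L_\Theta$ is the centralizer of $H$ as well as of $\fa_\Theta$. In particular, $l\in L_\Theta$.

We have $\log|\zeta|=\chi(H)\ne0$ for a weight $\chi$ of $\fa$. So there is $H'\in\fa_\Theta$ with $\chi(H')=1$. We let $H'$ depend only on the pair $(\Theta,\chi)$, which ranges over a finite set. Choose $\kappa_0,\dots,\kappa_n\in K$ with $g_i\cdots g_1y\in\kappa_iP_\Theta$ and $\kappa_n=\kappa_0$. Then $p_i=\kappa_i^{-1}g_i\kappa_{i-1}\in P_\Theta$, and $p_n\cdots p_1$ is conjugate to $l$ in $P_\Theta$. Put $b_i=\kappa_i\rme^{tH'}\kappa_i^{-1}$. There is $c>0$, depending only on $B$, such that $b_i\in B$ for $|t|\le c$. Now
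\begin{equation*}
  \kappa_0^{-1}(b_ng_n\cdots b_1g_1)\kappa_0=\rme^{tH'}p_n\cdots\rme^{tH'}p_1.
\end{equation*}
The eigenvalues of an element of $P_\Theta$ depend only on its class in $P_\Theta/N_\Theta$, where $\rme^{tH'}$ is central. So this product has the eigenvalues of $\rme^{ntH'}l$, one of which has modulus $|\zeta|\rme^{nt}$. This number differs from $1$ for all $|t|\le c$, which proves the claim.

\emph{Step 2.} Choose a connected, relatively compact neighborhood $B_1$ of the identity with $B_1B_1\subset B$. For $b\in B_1$ the element $bg$ has index $k$, and Step 1 applies to it with $B_1$ in place of $B$. Writing $\varrho$ for the spectral radius, we get
\begin{equation}\label{eq_rad}
  \varrho(\Lambda^{j}\overline{bg})\le\rme^{-cn}\varrho(\Lambda^k\overline{bg})\le C_1\rme^{-cn}\|\Lambda^k\bar g\|,\qquad j=k\pm1,\quad 0\le j\le d.
\end{equation}
The representation $\Lambda^j\bar V$ is completely reducible. So the algebra $A_j$ spanned by $\Lambda^j\bar G$ is semisimple, and its trace form is nondegenerate. By analyticity and connectedness of $G$, the set $\Lambda^j\bar B_1$ already spans $A_j$. Hence $a\mapsto\sup_{b\in B_1}|\tr(\Lambda^j\bar b\cdot a)|$ is a norm on $A_j$, and
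\begin{equation*}
  \|\Lambda^j\bar g\|\le C_2\sup_{b\in B_1}\varrho(\Lambda^j\overline{bg}).
\end{equation*}
With \eqref{eq_rad} this gives $\|\Lambda^{k\pm1}\bar g\|\le C\rme^{-cn}\|\Lambda^k\bar g\|$, which is the assertion.
\end{proof}

\begin{corollary}\label{cor_index}
On an open subsemigroup $S\subset G$ that consists of hyperbolic elements, the index is constant.
\end{corollary}

\begin{proof}
Let $a,b\in S$ and choose $B$ with $Ba\cup Bb\subset S$. Proposition \ref{prop_gap} applies to the products $a^jb^{n-j}$, $0\le j\le n$. Passing from $j$ to $j+1$ means multiplying by $a$ on the left and by $b^{-1}$ on the right. This changes the singular values by bounded factors, so for large $n$ it does not change the index.
\end{proof}

\section{The main result}\label{sec_mr}

\subsection{Preliminaries and assumptions}

Let $\Sigma$ be as in the introduction and give $M$ a Riemannian metric. We write $\varphi_{t,u}=\varphi(t,\cdot,u)$ and $f^v=f_0+\sum_iv_if_i$ for $v\in U$. The manifold need not be compact, and solutions need not exist for all times. On compact time intervals, solutions and their derivatives with respect to $x$ depend continuously on $(u,x)$. A \emph{loop} is a trajectory on an interval $[0,T]$, $T>0$, that ends where it starts. We fix a compact set $Q\subset M$ with the following properties.
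\begin{enumerate}
\item[(A1)] The Lie algebra generated by $f_0,\dots,f_m$ has full rank on $Q$.
\item[(A2)] Every loop that meets $Q$ is contained in $Q$.
\item[(A3)] For all $T>0$ and $u\in\UC$, the map $\varphi_{T,u}$ has exactly one fixed point $x_T(u)$ in $Q$.
\end{enumerate}
The lift $\QC$ is defined as before. A chain control set satisfies (A2) by maximality. If its lift is the graph of a map $u\mapsto x(u)$, then it also satisfies (A3). Indeed, for $T$-periodic $u$ we have $\varphi_{T,u}(x(u))=x(\theta_Tu)=x(u)$, and by (A2) every fixed point in $Q$ lies in the fiber of $\QC$ over $u$.

A compact invariant set $\Lambda\subset\QC$ is \emph{uniformly hyperbolic of index $k$} if there are a continuous invariant splitting $T_xM=E^+_{u,x}\oplus E^-_{u,x}$ over $\Lambda$ with $\dim E^+_{u,x}=k$ and constants $C,\lambda>0$ such that
\begin{equation*}
  \|\rmd\varphi_{t,u}(x)|_{E^-_{u,x}}\|\le C\rme^{-\lambda t},\qquad\|\rmd\varphi_{-t,u}(x)|_{E^+_{u,x}}\|\le C\rme^{-\lambda t}\qquad(t\ge0).
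\end{equation*}

The next definitions and two lemmas concern an arbitrary smooth control-affine system with control range $U$ on a manifold $N$. We will use them both on $M$ and on a bundle of frames.

A trajectory $x(\cdot)$ with control $u$ on a compact interval is an \emph{extremal} if the adjoint equation along it has a nonzero solution $\xi(t)\in T^*_{x(t)}N$ with
\begin{equation}\label{eq_pmp}
  \langle\xi(t),f^{u(t)}(x(t))\rangle=\max_{v\in U}\,\langle\xi(t),f^v(x(t))\rangle=0\quad\mbox{for almost all } t.
\end{equation}
Otherwise it is \emph{regular}. We write $x\ll y$ if a regular trajectory of positive duration leads from $x$ to $y$.

To vary the time along with the control, we use the system $\dot x=\sum_{i=0}^mw_if_i(x)$, whose controls take values in the convex body
\begin{equation*}
  \tilde U=\{\lambda(1,v)\ :\ 1/2\le\lambda\le2,\ v\in U\}.
\end{equation*}
After a change of time that does not depend on the initial state, its transition maps are transition maps of the original system. Let $\gamma$ be a trajectory on $[0,T]$ with control $u$, and put $w=(1,u)$. Let $\EC$ be the endpoint map of the extended system for the initial state $\gamma(0)$; it is smooth near $w$ in the $L^\infty$-norm. The vectors
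\begin{equation}\label{eq_var}
  \rmd\EC(w)(w'-w)=\int_0^T\rmd\varphi_{T-t,\theta_tu}(\gamma(t))\sum_{i=0}^m(w_i'(t)-w_i(t))f_i(\gamma(t))\,\rmd t,
\end{equation}
where $w'$ has values in $\tilde U$, form a convex set $\CC_\gamma$ containing $0$. Condition \eqref{eq_pmp} says precisely that $\xi(T)$ is nonpositive on $\CC_\gamma$. So $\gamma$ is regular if and only if $0\in\inner\CC_\gamma$. If $\gamma\eta$ denotes $\eta$ followed by $\gamma$, and $\gamma_*$ is the derivative of the transition map along $\gamma$, then
\begin{equation}\label{eq_concat}
  \CC_{\gamma\eta}=\CC_\gamma+\gamma_*\CC_\eta.
\end{equation}
In particular, a trajectory with a regular piece is regular.

\begin{lemma}\label{lem_open}
\begin{enumerate}
\item[(i)] Let $x\ll y$. Then there are transition maps $h_s=\varphi_{T_s,u_s}$, defined for $s$ near $0\in\R^{\dim N}$ and with bounded $T_s$, such that $h_s(x')$ is smooth in $(s,x')$ near $(0,x)$, $h_0(x)=y$, the derivative $\partial_sh_s(x')$ is invertible, and the corresponding trajectories are regular. In particular, $\ll$ is an open relation.
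\item[(ii)] The pairs $(u,x)$ whose trajectory exists and is regular on $[0,T]$ form an open subset of $\UC\tm N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be a regular trajectory from $x$ to $y$, and let $n=\dim N$. Choose $w^0,\dots,w^n$ such that the corresponding vectors \eqref{eq_var} span a simplex with $0$ in its interior. For fixed $w^j$ these vectors depend continuously on $(u,x)$, which proves (ii).

For $\alpha$ in the standard $n$-simplex put $w_\alpha=w+\ep\sum_j\alpha_j(w^j-w)$. In a chart at $y$, the map $\alpha\mapsto\ep^{-1}(\EC(w_\alpha)-y)$ converges in $\CC^1$, as $\ep\to0$, to an affine isomorphism with an interior zero. So for small $\ep$ it has a nondegenerate interior zero. Let $s$ be an affine coordinate centered at this zero, and let $h_s$ be the associated transition map. The trajectories are regular, because a solution of \eqref{eq_pmp} would annihilate the image of $\partial_sh_s(x')$. Openness of $\ll$ follows from the implicit function theorem.
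\end{proof}

\medskip
A \emph{word} $\omega$ is a piecewise constant control on an interval $[0,|\omega|]$ of positive length. It is \emph{universal on} a set if all trajectories that start in this set with the control $\omega$ exist and are regular on $[0,|\omega|]$.

\begin{lemma}\label{lem_word}
If the rank condition holds on a compact set $K\subset N$, then there are arbitrarily short words that are universal on $K$.
\end{lemma}

\begin{proof}
We use words whose values are affinely independent points $v_0,\dots,v_m\in\inner U$. Put $H_j(\xi)=\langle\xi,f^{v_j}\rangle$ on $T^*N$. For such words, \eqref{eq_pmp} forces all $H_j$ to vanish along $\xi(\cdot)$. While the control equals $v_j$, the curve $\xi(\cdot)$ follows the Hamiltonian flow of $H_j$. Fix a compact neighborhood $K^*\subset T^*N$ of the set of unit covectors over $K$.

We claim that for all $r\ge1$ and $\ep>0$ there is a word of length at most $\ep$ with the following property. Along every solution of \eqref{eq_pmp} that stays in $K^*$, all iterated Poisson brackets of at most $r$ of the functions $H_j$ are bounded by $\ep$ in modulus. For $r=1$ this is clear. Let $\omega$ be a word for $(r,\tau^2)$, and consider
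\begin{equation*}
  \omega\,v_0^\tau\,\omega\,v_1^\tau\,\omega\cdots\omega\,v_m^\tau\,\omega,
\end{equation*}
where $v^\tau$ is the constant word of length $\tau$. A bracket $H$ of order at most $r$ has modulus at most $\tau^2$ at both ends of the piece $v_j^\tau$. So $|\{H_j,H\}|\le2\tau$ at some time. The whole word has length $O(\tau)$, hence $\{H_j,H\}=O(\tau)$ at all times, with a uniform constant. This proves the claim by induction.

Poisson brackets of the $H_j$ correspond to Lie brackets of the $f^{v_j}$. By the rank condition there is $r$ such that the largest modulus of the brackets of order at most $r$ is bounded away from zero on the unit covectors over $K$. For small $\ep$, adjoint solutions starting at these covectors stay in $K^*$. So the word for $(r,\ep)$ is universal on $K$.
\end{proof}

\medskip
We return to $\Sigma$ and $Q$. By Lemma \ref{lem_word}, (A1) and (A3) imply the following condition. Our proofs use only this condition in place of (A3), which will matter in Section \ref{sec_entr}.
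\begin{enumerate}
\item[(A3$'$)] There is a set $\WC$ of words, universal on $Q$ and including arbitrarily short ones, such that $\varphi_{T,u}$ has exactly one fixed point $x_T(u)$ in $Q$ whenever $u|_{[0,T]}$ begins with a word in $\WC$.
\end{enumerate}

\subsection{Statement of results and proofs}

Assume (A1), (A2) and (A3$'$), and put
\begin{equation*}
  D=\{x\in Q\ :\ x\ll x\}.
\end{equation*}

\begin{proposition}\label{prop_D}
The set $D$ is nonempty and open in $M$, and $x\ll y$ for all $x,y\in D$. Every trajectory with both endpoints in $D$ lies in $D$. Every loop in $D$ is contractible in $D$.
\end{proposition}

\begin{proof}
If $x\in D$, then $x\ll x'\ll x$ for all $x'$ near $x$, by Lemma \ref{lem_open}. By (A2), $x'\in D$. So $D$ is open, and so are its classes of mutually reachable points.

For $\omega\in\WC$, the pairs $(T,u)$ such that $u|_{[0,T]}$ begins with $\omega$ form a convex set. On this set the map $(T,u)\mapsto x_T(u)$ has a closed graph and values in the compact set $Q$, so it is continuous. Its values lie in $D$, as $\omega$ is universal, and therefore in a single class. Every $x\in D$ is one of these values when $\omega$ is short enough, because then $\varphi(|\omega|,x,\omega)\ll x$. Hence there is exactly one class, and $x\ll y$ on $D$. A trajectory between two points of $D$ extends to a regular loop, so it lies in $D$.

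Let $\gamma$ be a loop in $D$ of period $T$, and extend its control $u$ periodically. First suppose that $u|_{[0,T]}$ begins with a word in $\WC$. By (A2) and (A3$'$), $\gamma(t)$ is the only fixed point of $\varphi_{T,\theta_tu}$ in $Q$. For a short word $\omega\in\WC$, let $u_{t,\omega}$ be obtained from $\theta_tu$ by overwriting it with $\omega$ on $[0,|\omega|]$. The closed curve $t\mapsto x_T(u_{t,\omega})$ is contractible in $D$, since it factors through a convex set of controls. As $|\omega|\to0$, it converges uniformly to $\gamma$, by compactness and the uniqueness just noted. So $\gamma$ is contractible. For a general loop $\gamma$, choose a loop $\eta$ at $\gamma(0)$ that begins with a word in $\WC$. Then $\eta$ and $\gamma\eta$ are contractible, and hence so is $\gamma$.
\end{proof}

\medskip
A frame at $x$ is a linear isomorphism $p:V=\R^d\to T_xM$. The maps $p\mapsto\rmd\varphi_{t,u}(x)p$ are the transition maps of a control-affine system on the frame bundle of $D$. Its vector fields $\hat f_i$ are invariant under the right action of $\GL(V)$. Fix $x_0\in D$ and a frame $p_0$ at $x_0$. Let $P$ be the orbit of $p_0$ under the forward and backward flows of the fields $\hat f^v$, $v\in U$.

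By the orbit theorem \cite{Sus}, $P$ is an immersed submanifold. Its tangent bundle is the smallest distribution that contains the $\hat f^v$ and is invariant under their flows. By (A1) and connectedness of $D$, the projection $P\to D$ is a surjective submersion. Right translations permute the orbits. Hence $P$ is a principal bundle over $D$ whose structure group is the Lie subgroup
\begin{equation*}
  G=\{g\in\GL(V)\ :\ Pg=P\}.
\end{equation*}
We regard the lifted system as a system on the manifold $P$. Regularity of a lifted trajectory, and the relation $\ll$ between frames, refer to this system. Both are invariant under the right action of $G$. Consequently,
\begin{equation*}
  S=\{g\in G\ :\ p_0\ll p_0g\}
\end{equation*}
is an open subsemigroup of $G$.

\begin{proposition}\label{prop_G}
The group $G$ is connected and $S$ is nonempty.
\end{proposition}

\begin{proof}
Let $G^0$ be the identity component. Since loops are contractible, their lifts lead from a frame $p$ into $pG^0$. Let $P'$ be the set of all $qg$, where $q$ is reachable from $p_0$ and $g\in G^0$. By Proposition \ref{prop_D}, it meets every fiber. Suppose that $q$ and $qa$ are both reachable, with $a\in G$. A trajectory back to $x_0$ takes them to frames $p_0g$ and $p_0ga$ with $g,ga\in G^0$, so $a\in G^0$. Thus each fiber of $P'$ is a single $G^0$-orbit. The forward flows map these fibers onto one another, so $P'$ is also invariant under the backward flows. Hence $P'=P$ and $G=G^0$.

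For a trajectory $\gamma$ in $P$, let $I_\gamma$ be the largest subspace contained in the convex cone generated by $\CC_\gamma$. By \eqref{eq_concat},
\begin{equation}\label{eq_I}
  I_{\gamma\eta}\supset I_\gamma+\gamma_*I_\eta.
\end{equation}
Let $\DC_q\subset T_qP$ be the sum of the spaces $I_\gamma$ over all $\gamma$ ending at $q$. Formula \eqref{eq_var} for a constant control in $\inner U$ shows that $\DC_q$ contains all $\hat f_i(q)$. If $\gamma$ leads from $p$ to $q$, then $\gamma_*\DC_p\subset\DC_q$. The dimension of $\DC_q$ depends only on the base point of $q$, so it is constant by controllability on $D$. Therefore $\DC$ is invariant under the flows in both directions, and $\DC=TP$.

Now choose $\gamma$, from $p$ to $q$ say, with $\dim I_\gamma$ maximal. By \eqref{eq_I}, $I_\gamma$ contains $\gamma_*I_\eta$ for all $\eta$ ending at $p$. So $I_\gamma\supset\gamma_*\DC_p=T_qP$, and $\gamma$ is regular. Extending its projection to a loop at $x_0$ gives an element of $S$.
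\end{proof}

\begin{proposition}\label{prop_S}
All elements of $S$ are hyperbolic and have the same index $k$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop_alg} and Corollary \ref{cor_index}, it suffices to verify (S1)--(S3).

\emph{Step 1.} Let $g_0\in S$. A short word $\omega\in\WC$ takes $p_0$ to a frame $p$ with $p\ll p_0g_0$. Apply Lemma \ref{lem_open}(i) to this pair, and let $\omega$ precede the resulting controls. We obtain a smooth family of transition maps $h_s$ of $\Sigma$ such that $s\mapsto\rmd h_s(x_0)p_0$ is a diffeomorphism onto a neighborhood of $p_0g_0$ in $P$. By (A3$'$), each $h_s$ has at most one fixed point in $D$.

Choose coordinates with $x_0=0$ and $p_0=1$, and a local section $\sigma$ of $P$ with $\sigma(0)=1$. Define $A(s,y)\in G$ by
\begin{equation}\label{eq_A}
  \rmd h_s(y)\sigma(y)=\sigma(h_s(y))A(s,y),
\end{equation}
and put $\Psi(s,y)=(h_s(y)-y,A(s,y))$. Near $(0,0)$ the derivative $\partial_s\Psi$ is invertible. So for $(y,g)$ in a product neighborhood of $(0,g_0)$, the equation $\Psi(s,y)=(0,g)$ has a smooth solution $s=\pi(y,g)$. \emph{The map $\pi$ is injective}, because $s$ determines the fixed point $y$ and then $g=A(s,y)$.

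\emph{Step 2.} The map $h^g=h_{\pi(0,g)}$ fixes $0$, has derivative $g$ there, and has no other fixed point in a small closed ball independent of $g$. The Brouwer degree of $h^g-\mathrm{id}$ on this ball is therefore constant for $g$ near $g_0$. It equals the sign of $\det(g-1)$ whenever this determinant is nonzero. This proves (S2).

Suppose that $g_0w=w\ne0$ and $\fg w+\im(g_0-1)=V$. The map $(t,g,v)\mapsto t^{-1}(h^g(tv)-tv)$ extends smoothly to $t=0$ with the value $(g-1)v$. It vanishes at $(0,g_0,w)$, and its derivative with respect to $(g,v)$ at this point is onto. So it has zeros nearby with $t\neq0$. Then $tv\ne0$ is a second fixed point of $h^g$, which is impossible. This proves (S1).

\emph{Step 3.} For $(y,g)$ near $(0,g_0)$ and $s=\pi(y,g)$, put $X_v=\sigma v$ and
\begin{equation*}
  \ell(v)=g^{-1}\,\partial_yA(s,y)X_v(y)\in\fg,\qquad \beta(v,w)=\sigma(y)^{-1}[X_v,X_w](y),
\end{equation*}
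where $[X,Y]=\rmd Y\,X-\rmd X\,Y$. Apply \eqref{eq_A} to $w$ and differentiate with respect to $y$ in the direction $X_v$, keeping $s$ fixed. At the fixed point $y$ this gives
\begin{equation*}
  \rmd^2h_s(X_v,X_w)+\rmd h_s\,\rmd X_w\,X_v=\rmd X_{gw}\,X_{gv}+\sigma g\,\ell(v)w.
\end{equation*}
Antisymmetrization removes the second derivative and leaves $\partial\ell=\beta-g^{-1}\cdot\beta$. The tensor $\beta$ depends only on $y$, while $g$ ranges over an open set. So the class of $\beta$ modulo $\partial\Hom(V,\fg)$ is fixed by an open subset of $G$, and hence by $G$. Thus \eqref{eq_tors} holds for all these $(y,g)$.

If $gw=w$, then $\partial_y\Psi(s,y)X_w(y)=(0,g\ell(w))$. This means that
\begin{equation*}
  \rmd\pi(y,g)(X_w(y),g\ell(w))=0.
\end{equation*}
Let $Z\subset S$ be a submanifold through $g_0$. The restriction of $\pi$ to $\{(y,g):g\in Z\}$ is injective. By the rank theorem, it is an immersion at some point $(y,g)$. At this point $g\ell(w)\notin T_gZ$ for all nonzero $w\in\ker(g-1)$, which proves (S3).
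\end{proof}

\medskip
Let $\RC$ be the set of all $(u,x)\in\QC$ whose trajectory, on some compact interval, lies in $D$ and has a regular lift to $P$. This set is invariant. It is open in $\QC$ by Lemma \ref{lem_open}(ii), and it contains periodic points because $S\ne\emptyset$.

The filtration of $V$ from Section \ref{sec_alg} defines subbundles $pV^j$, $p\in P$, of $TD$. They are preserved by the derivative along trajectories in $D$. We give their successive quotients the metrics induced by the Riemannian metric, and write $\overline{\rmd\varphi}_{t,u}(x)$ for the induced map on the orthogonal sum of these quotients.

\begin{proposition}\label{prop_est}
For every $z\in\RC$ there are a neighborhood $\NC\subset\QC$ and constants $\tau,c>0$ such that each compact set $K\subset D$ admits a constant $C$ with the following property. Let $(u,x)\in\QC$ and $t>0$ with $x,\varphi(t,x,u)\in K$. Suppose that the orbit of $(u,x)$ is in $\NC$ at $n$ times in $[\tau,t-\tau]$ that are at least $2\tau$ apart. Then
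\begin{equation*}
  \sigma_k(\overline{\rmd\varphi}_{t,u}(x))\ge C^{-1}\rme^{cn},\qquad\sigma_{k+1}(\overline{\rmd\varphi}_{t,u}(x))\le C\rme^{-cn}.
\end{equation*}
\end{proposition}

\begin{proof}
On some interval $[a,b]\subset[-\tau,\tau]$, the trajectory of $z$ has a regular lift from a frame $p$ to a frame $q$. Fix $g_*\in S$. By Lemma \ref{lem_open} there are neighborhoods $N_p$, $N_q$ of these frames and a neighborhood $B$ of the identity in $G$ such that $Bg_*\subset S$ and
\begin{equation*}
  p'\ll q'b'\quad\mbox{for all } p'\in N_p,\ q'\in N_q,\ b'\in B.
\end{equation*}
Choose $\NC$ so that the trajectory of each of its points lies in $D$ on $[a,b]$ and has a lift from $N_p$ to $N_q$ on this interval.

The given trajectory lies in $D$ on $[0,t]$. Extend it to a loop at $x_0$ by two connecting trajectories. By Lemma \ref{lem_open}(i) and compactness of $K$, their durations can be bounded in terms of $K$. The loop has $n$ nonoverlapping pieces, of which the $i$-th lifts to a trajectory from some $p_i\in N_p$ to some $q_i\in N_q$. The pieces in between lead from $p_0$ to $p_1g_1$, from $q_{i-1}$ to $p_ig_i$, and from $q_n$ to $p_0g'$, with $g_i,g'\in G$. Put $g_{n+1}=g_*g'$.

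Let $b_1,\dots,b_{n+1}\in B$. Replace the $i$-th piece by a trajectory from $p_i$ to $q_ib_i$, and append a regular trajectory from $p_0$ to $p_0b_{n+1}g_*$. By right invariance, the resulting loop shows that
\begin{equation*}
  b_{n+1}g_{n+1}\cdots b_1g_1\in S.
\end{equation*}
By Proposition \ref{prop_S}, Proposition \ref{prop_gap} applies to $g=g_{n+1}\cdots g_1$ with index $k$. The map $\bar g$ differs from $\overline{\rmd\varphi}_{t,u}(x)$ by factors that come from $p_0$, $g_*$ and the two connecting trajectories. These trajectories stay in $Q$ and have bounded duration, so the factors and their inverses are bounded.
\end{proof}

\medskip
We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $\Sigma$ be a $\CC^\infty$ control-affine system on a $d$-dimensional manifold, with a compact convex control range that has nonempty interior. Let $Q$ be a compact set satisfying (A1), (A2) and either (A3) or (A3$'$). Then the nonempty, open and invariant set $\RC\subset\QC$ and the integer $k$ defined above have the following properties.
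\begin{enumerate}
\item[(i)] Every ergodic $\Phi$-invariant probability measure $\mu$ on $\QC$ with $\mu(\RC)>0$ has $k$ positive and $d-k$ negative Lyapunov exponents.
\item[(ii)] Every compact invariant set $\Lambda\subset\RC$ is uniformly hyperbolic of index $k$.
\end{enumerate}
The hypotheses hold, in particular, if $Q$ is a compact chain control set that satisfies the rank condition and whose lift is a graph over $\UC$. In this case $\RC$ is dense in $\QC$.
\end{theorem}

\begin{proof}
(i) Choose $z\in\RC\cap\operatorname{supp}\mu$, and take $\NC$, $\tau$ and $c$ from Proposition \ref{prop_est}. Almost every trajectory meets $D$ at arbitrarily large positive and negative times, so it lies in $D$. Hence there is a compact set $K\subset D$ with $\mu(\UC\tm K)>0$.

Consider a typical point $(u,x)$ with $x\in K$. By the ergodic theorem, its orbit spends the proportion $\mu(\NC)>0$ of its time in $\NC$. So there is $\delta>0$ such that, for large $t$, it makes at least $\delta t$ visits of the kind required in Proposition \ref{prop_est}. Letting $t\to\infty$ along return times to $K$, we find that the exponents $\lambda_1\ge\dots\ge\lambda_d$ of $\overline{\rmd\varphi}$ satisfy $\lambda_j\ge c\delta$ for $j\le k$ and $\lambda_j\le-c\delta$ for $j>k$. The exponents of a block triangular cocycle are those of its diagonal blocks. So these are also the exponents of $\rmd\varphi$.

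(ii) The $\alpha$- and $\omega$-limit sets of each point of $\Lambda$ lie in $\RC$. So its trajectory meets $D$ at arbitrarily large positive and negative times, and $\Lambda$ projects to a compact set $K\subset D$. Cover $\Lambda$ by finitely many neighborhoods from Proposition \ref{prop_est}, and let $\tau$ be the largest of the associated constants. Among the times $\tau,3\tau,5\tau,\ldots$ in $[\tau,t-\tau]$, a fixed proportion finds a given orbit in one and the same neighborhood. Hence there are $c,C>0$ with
\begin{equation*}
  \sigma_k(\overline{\rmd\varphi}_{t,u}(x))\ge C^{-1}\rme^{ct},\qquad\sigma_{k+1}(\overline{\rmd\varphi}_{t,u}(x))\le C\rme^{-ct}
\end{equation*}
for all $(u,x)\in\Lambda$ and $t\ge0$.

By \cite[Thm.~A]{BGo}, a vector bundle automorphism over a compact base has a dominated splitting of index $k$ if the ratio $\sigma_{k+1}/\sigma_k$ of its iterates decays uniformly exponentially. We apply this to the time-one map of $\overline{\rmd\varphi}$; for $k\in\{0,d\}$ no splitting is needed. The smallest singular value on the dominating bundle is comparable to $\sigma_k$, and the norm on the dominated bundle is comparable to $\sigma_{k+1}$. So $\overline{\rmd\varphi}$ is uniformly hyperbolic over $\Lambda$.

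By Mather's criterion \cite{Mat,CLa}, a vector bundle automorphism is uniformly hyperbolic if and only if the operator it induces on continuous sections has no spectrum on the unit circle. The operator of the time-one map of $\rmd\varphi$ is block triangular, and its diagonal part is the operator of $\overline{\rmd\varphi}$. Hence this time-one map is uniformly hyperbolic as well. Its splitting is unique and therefore invariant under the flow. The dimension of $E^+$ is constant on each orbit closure, and it equals $k$ by (i).

Finally, if $\QC$ is a graph, then the projection conjugates $\Phi|_\QC$ to the shift on $\UC$, which is topologically transitive \cite[Ch.~4]{CKl}. So every nonempty open invariant subset of $\QC$ is dense.
\end{proof}

\begin{remark}
In the graph case, (i) covers the lift of every ergodic measure of full support on $\UC$. Part (ii) covers a dense set of periodic orbits. More generally, for any compact set $\NC\subset\RC$ and any $L>0$, it covers the set of all orbits that visit $\NC$ in each closed time interval of length $L$.
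\end{remark}

\begin{remark}
Neither the restriction to $\RC$ nor the rank condition can be dropped. For $\dot x=-x^3+u$, $|u|\le1$, the distance $\delta$ between two solutions satisfies $\dot\delta\le-\delta^3/4$. So the lift of the chain control set $[-1,1]$ is a graph, although the equilibrium $(u,x)=(0,0)$ has exponent zero. If we add the equation $\dot y=-y^3$, the lift of $[-1,1]\tm\{0\}$ is still a graph, but every trajectory in it has a zero exponent.
\end{remark}

\section{Application to entrainment}\label{sec_entr}

In this section $M$ and the vector fields are real analytic, and $Q$ is a compact connected set satisfying (A1). Shrinking $M$, we may assume that it is connected and that the rank condition holds everywhere. Let $P^*$ be an orbit of the lifted system in the frame bundle of $M$. It is a principal bundle over $M$, and the other orbits are its right translates. By Nagano's theorem \cite{Nag}, the tangent spaces of $P^*$ are spanned by the Lie algebra of the $\hat f_i$. So the lifted system satisfies the rank condition on $P^*$.

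Let $\VC$ be the set of all $u\in\UC$ for which there are $a<b$ such that every trajectory with control $u$ and $x(a)\in Q$ has a regular lift to $P^*$ on $[a,b]$. This set depends only on $\Sigma$ and $Q$, and its definition involves no hypothesis on periodic responses.

\begin{lemma}\label{lem_V}
The set $\VC$ is open, dense and shift-invariant. For each $T>0$ it contains an open and dense subset of the space of $T$-periodic controls. If (A2) and (A3$'$) hold, then a point $(u,x)\in\QC$ belongs to $\RC$ in each of the following cases.
\begin{enumerate}
\item[(i)] The control $u$ is in $\VC$, and $(u,x)$ is recurrent in both time directions.
\item[(ii)] The control $u$ lies in a compact shift-invariant subset of $\VC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a compact set $K\subset P^*$ that projects onto $Q$. By right invariance, it suffices to test the definition of $\VC$ on frames in $K$. So $\VC$ is open by Lemma \ref{lem_open}(ii). It is clearly shift-invariant, and it contains every control in which a word universal on $K$ occurs. By Lemma \ref{lem_word} such words can be arbitrarily short, which gives both density statements.

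By Nagano's theorem, $P$ is an open subset of a right translate of $P^*$. So the two notions of regular lift agree over $D$. Also, a trajectory with a regular lift is itself regular, since $\CC_\gamma$ is the projection of the corresponding set for the lift.

(i) Let $x(\cdot)$ be the trajectory and $[a,b]$ the interval from the definition of $\VC$. Then $x(a)\ll x(b)$. For some $t>b$, the point $x(t)$ is so close to $x(a)$ that $x(t)\ll x(b)$. Hence $x(b)\in D$. By backward recurrence, $x(t')\in D$ for some $t'<a$. So the trajectory lies in $D$ on $[a,b]$, and $(u,x)\in\RC$.

(ii) The $\alpha$- and $\omega$-limit sets of $(u,x)$ contain minimal sets, to whose points (i) applies. So the trajectory meets $D$ at arbitrarily large positive and negative times. It therefore lies in $D$, and $(u,x)\in\RC$.
\end{proof}

\begin{corollary}
Let $Q$ be a compact chain control set of an analytic system $\Sigma$. Suppose that the rank condition holds on $Q$ and that $\QC$ is a graph. Then, for each $T>0$, the periodic trajectory in $Q$ is hyperbolic of index $k$ for an open and dense set of $T$-periodic controls.
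\end{corollary}

\begin{proof}
As a continuous image of $\UC$, the set $Q$ is connected. Apply Lemma \ref{lem_V} and Theorem \ref{thm_main}.
\end{proof}

\medskip
If $Q$ is convex and forward invariant, the conclusion extends to all initial states in $Q$.

\begin{theorem}\label{thm_entr}
Let $\Sigma$ be an analytic control-affine system on an open subset of $\R^d$, with a compact convex control range that has nonempty interior. Let $Q$ be a nonempty compact convex set that is forward invariant for all controls and on which the rank condition holds. Then the following are equivalent.
\begin{enumerate}
\item[(a)] For every $T>0$, each $T$-periodic $u\in\VC$ has at most one $T$-periodic trajectory in $Q$.
\item[(b)] For every compact shift-invariant set $\KC\subset\VC$ there are $C,\lambda>0$ such that
\begin{equation}\label{eq_contr}
  |\varphi(t,x,u)-\varphi(t,y,u)|\le C\rme^{-\lambda t}|x-y|\qquad(x,y\in Q,\ t\ge0)
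\end{equation}
for all $u\in\KC$.
\item[(c)] For every ergodic shift-invariant probability measure $\nu$ with $\nu(\VC)>0$ there is $\lambda>0$ such that \eqref{eq_contr} holds for $\nu$-almost every $u$, with $C$ depending on $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (b) and (c) implies (a), as one sees by considering the shift orbit of a periodic control. So assume (a). Forward invariance gives (A2). Let $\WC$ consist of the words that are universal on the set $K\subset P^*$ from the proof of Lemma \ref{lem_V}. A periodic control containing such a word lies in $\VC$. Hence (a) and Brouwer's fixed point theorem give (A3$'$), and Theorem \ref{thm_main} applies.

\emph{Step 1.} We show that $k=0$. Take a $T$-periodic $u\in\VC$, and put $h=\varphi_{T,u}$ and $A=\{x:(u,x)\in\QC\}$. By Lemma \ref{lem_V}(ii) and Theorem \ref{thm_main}(ii), $A$ is a compact hyperbolic set of $h$ with index $k$. It is contained in $D\subset\inner Q$. By (a), applied to all multiples of $T$, the map $h$ has only one periodic point $x_*$ in $Q$. The Anosov closing lemma \cite[Sec.~6.4]{KHa} shows that $x_*$ is the only chain recurrent point of $h|_A$. Hence every orbit in $A$ converges to $x_*$ in both time directions. Such an orbit is chain recurrent, so $A=\{x_*\}$. Since $x_*\in\inner Q$ and $Q$ is forward invariant, $A$ contains a local unstable manifold of $x_*$. Therefore $k=0$.

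\emph{Step 2.} The functions $a_t(u,x)=\log\|\rmd\varphi_{t,u}(x)\|$ form a continuous subadditive cocycle over the semiflow $\Phi$ on $\UC\tm Q$. Let $t_n\to\infty$, and suppose that the empirical measures of the orbit segments of length $t_n$ starting at points $(u_n,x_n)$ converge to $\mu$. Then $\mu$ is invariant and is carried by $\QC$. Subadditivity gives, as in \cite{SSt},
\begin{equation}\label{eq_sub}
  \limsup_{n\to\infty}\frac{a_{t_n}(u_n,x_n)}{t_n}\le\inf_{t>0}\frac1t\int a_t\,\rmd\mu=\int\lambda_1\,\rmd\mu,
\end{equation}
where $\lambda_1$ is the largest Lyapunov exponent. By Poincar\'e recurrence and Lemma \ref{lem_V}(i), an ergodic measure that charges $\VC\tm Q$ also charges $\RC$. By Step 1 and Theorem \ref{thm_main}(i), it has $\lambda_1<0$.

For (b), let $(u_n,x_n)$ maximize $a_{t_n}$ on $\KC\tm Q$, and pass to a subsequence along which the empirical measures converge. The ergodic components of $\mu$ live on $\KC\tm Q$. So \eqref{eq_sub} shows that $\lim_{t\to\infty}t^{-1}\max_{\KC\tm Q}a_t<0$.

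For (c), the limit of $t^{-1}\max_{x\in Q}a_t(u,x)$ exists and is constant $\nu$-almost everywhere, by Kingman's theorem. Take a point $u$ that realizes this constant and is generic for $\nu$. Put $u_n=u$ and let $x_n$ be a maximizer. Then $\mu$ projects to $\nu$. As $\nu$ is ergodic, so do almost all ergodic components of $\mu$. By \eqref{eq_sub} the constant is negative.

In both cases \eqref{eq_contr} follows from the mean value inequality on the convex set $Q$.
\end{proof}

\begin{remark}
The systems of Theorem \ref{thm_entr} therefore obey the following alternative. Either some periodic input has two different periodic responses in $Q$ with a common period, which may be a multiple of its own. Or the response attracts all of $Q$ exponentially for an open and dense set of inputs of each period, and every ergodic input process of full support synchronizes all initial states exponentially with probability one.
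\end{remark}

\end{document}
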